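# Representing a Network by Several Ultranetworks: An Exponential Gap Between Symmetric and Asymmetric Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Single linkage clustering replaces an $n$-point network by an ultranetwork. Smith, Chowdhury and Mémoli showed that the error is at most about $\log_2 n$ times the ultranetwork constant, and that metric spaces already attain this rate. We ask how far the error falls if the network may be represented by the pointwise minimum of $k\ge2$ ultranetworks. Put $\lambda=(\log_2 n)/k$. For symmetric networks the optimal factor has order $\log\lambda$, and for $k\ge4$ we determine it up to an additive constant. For general networks it has order $\lambda$. The latter bound rests on a Ramsey theorem: there is a digraph with $D^{O(k)}$ vertices in which every $k$-coloring of the arcs contains a monochromatic shortest path of length $D$.**

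## I. Introduction

A hierarchical summary of a network is useful to the extent that the original weights can be recovered from it. Smith, Chowdhury and Mémoli [1] quantified this for network single linkage hierarchical clustering (nSLHC), an extension of the directed method of [2]. Its output is an *ultranetwork*, and its additive error on $n$ points is at most $\log_2(2n)$ times the largest violation of the strong triangle inequality in the input. The upper bound makes no use of symmetry, while the examples showing tightness are metric spaces. By this measure, asymmetric data are no harder to summarize than symmetric data.

We ask whether this remains so when more than one hierarchy is kept. The pointwise maximum of ultranetworks is again an ultranetwork, so the operation to consider is the minimum. Concretely, we divide the ordered pairs of nodes into $k$ classes, run nSLHC on each class, and report the smallest of the $k$ answers.

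The two kinds of data then separate at $k=2$. For a symmetric network, one ultranetwork and its transpose reduce the factor $\log n$ to $O(\log\log n)$. For general networks, $k$ ultranetworks reduce it only to order $(\log n)/k$. We prove upper and lower bounds of the same order in both settings, uniformly for $k$ between $2$ and a constant multiple of $\log n$.

The main work is the lower bound for general networks. It requires a small digraph in which every coloring of the arcs contains a long monochromatic *shortest* path. Graphs of large girth and chromatic number have this property, but their size is exponential in the length of the path. We give an explicit example of polynomial size, and analyze it using the smoothing property of the Radon transform.

Complete proofs appear in the Appendix.

## II. Preliminaries

Throughout, $\log$ denotes the logarithm to base $2$. Following [1], a *network* $(X,\omega_X)$ is a finite set with an arbitrary function $\omega_X:X\times X\to\mathbb R$. Its *ultranetwork constant* is

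$$\mathrm{ult}(X):=\max_{x,x',x''\in X}\Big(\omega_X(x,x'')-\max\big(\omega_X(x,x'),\omega_X(x',x'')\big)\Big)\ge0.$$

The network is an *ultranetwork* if $\mathrm{ult}(X)=0$. Symmetric ultranetworks are equivalent to the *treegrams* of [1].

Digraphs have no loops, and an undirected graph is regarded as a digraph with two opposite arcs for each edge. Walks follow the direction of the arcs and may repeat vertices. The length of a walk is its number of arcs. A walk from $v$ to $v'$ is a *geodesic* if there is no shorter walk from $v$ to $v'$.

### A. Covers by trees and their directed analogues

Exact decompositions of symmetric networks into treegrams are studied in [3]. Approximating a metric by the minimum of a few tree metrics is the subject of *tree covers* [4]–[7]. Chen, Tan and Xu [6] proved that, for fixed $k$, covers by $k$ trees can require multiplicative distortion polynomial in $n$; see [7] for further progress. Taking logarithms of distances turns their examples into symmetric networks with $\mathrm{ult}\le1$ on which any fixed number of treegrams has error of order $\log n$. Our $\log\log n$ bound therefore depends on using asymmetric ultranetworks, even though the data are symmetric.

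For directed data, covers by the much richer class of acyclic digraphs were introduced in [8], and random embeddings into quasi-ultrametrics were studied in [9]. The lower bound closest to ours is the polynomial flow-cut gap of Chuzhoy and Khanna [10], which says that many arcs must be removed to separate all distant pairs. A count of arcs does not suffice for our problem. Every digraph has a quarter of its arcs in a directed cut, and a directed cut contains no walk of length two. The $k$ classes have to be analyzed together.

## III. The $k$-fold nSLHC Method

**Definition 1.** *The* $k$-fold distortion *$\mathrm{dis}_k(X)$ of a network is the infimum of all $\varepsilon\ge0$ for which there are ultranetworks $u_1,\dots,u_k$ on $X$ with*

$$\omega_X-\varepsilon\ \le\ \min(u_1,\dots,u_k)\ \le\ \omega_X. \tag{1}$$

*Let $\Delta_k(n)$ be the supremum of $\mathrm{dis}_k(X)$ over networks with at most $n$ nodes and $\mathrm{ult}(X)\le1$. Let $\Delta_k^{\mathrm{sym}}(n)$ be the same supremum over symmetric networks.*

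By scaling, $\Delta_k(n)$ is the best constant in the inequality $\mathrm{dis}_k(X)\le\Delta_k(n)\,\mathrm{ult}(X)$. Adding a constant preserves ultranetworks, so allowing errors of both signs would simply halve the distortion.

For $E\subseteq X\times X$, an *$E$-chain* is a sequence $c=(x_0,\dots,x_p)$ with $p\ge1$ whose *steps* $(x_{i-1},x_i)$ all lie in $E$. A *chain* is an $(X\times X)$-chain. Set

$$\mathrm{cost}(c):=\max_{1\le i\le p}\omega_X(x_{i-1},x_i),\qquad \mathrm{loss}(c):=\omega_X(x_0,x_p)-\mathrm{cost}(c).$$

Let $u_E(x,x')$ be the least cost of an $E$-chain from $x$ to $x'$, or $\max\omega_X$ if there is none. This is nSLHC restricted to $E$. (In [1], the cost of a step also takes into account the self-weights of its endpoints. The two conventions agree when each self-weight is minimal in its row and column, as in all our lower bound examples.)

**Proposition 1.** *Let $\varepsilon\ge0$. Ultranetworks satisfying (1) exist if and only if $X\times X$ is a union of sets $E_1,\dots,E_k$ such that, for every $j$, all $E_j$-chains have loss at most $\varepsilon$. In that case one can take $u_j=u_{E_j}$.*

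For $k=1$, the argument of [1, Theorem 5] shows that $\Delta_1(n)$ and $\Delta_1^{\mathrm{sym}}(n)$ are both asymptotic to $\log n$. From now on we write

$$\lambda:=\frac{\log n}{k}.$$

### A. Error bounds for symmetric networks

**Theorem 2.** *If $k\ge2$ and $\lambda\ge2$, then*

$$\log\frac{\lambda}{\log\lambda}-5\ \le\ \Delta_k^{\mathrm{sym}}(n)\ \le\ \begin{cases}2\log\log n+11,&k=2,\\ \log\log n+10,&k=3,\\ \log\dfrac{\lambda}{\log\lambda}+13,&k\ge4.\end{cases}$$

*The lower bound holds for metric spaces. In the upper bound for $k=2$, one can take $u_2(x,x')=u_1(x',x)$.*

The last assertion bears on the choice of symmetrization discussed in [1]. The max-symmetrization of an ultranetwork is a treegram, and treegrams must sometimes incur error of order $\log n$. The min-symmetrizations of ultranetworks approximate every symmetric network with $\mathrm{ult}\le1$ to within $O(\log\log n)$.

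*Sketch of proof.* The metric Ramsey theorem of Mendel and Naor [4] partitions $X$ into a few blocks, each of which is well represented by one hierarchy. Pairs in different blocks are divided among classes whose chains visit few blocks. The lower bound comes from graphs of large girth and chromatic number. □

### B. Error bounds for general networks

Our main theorem shows that no comparable improvement is available without symmetry.

**Theorem 3.** *For all $k,n\ge2$,*

$$\frac{\log n}{351\,k}-2\ \le\ \Delta_k(n)\ \le\ \frac{\log n}{k-1}+2.$$

*The lower bound holds for networks satisfying all the metric axioms except symmetry.*

Thus, once $\lambda$ exceeds an absolute constant, we have $\Delta_k(n)=\Theta(\lambda)$ and $\Delta_k^{\mathrm{sym}}(n)=\Theta(\log\lambda)$, with implied constants independent of $k\ge2$. We have not optimized the number $351$. The leading constant in Theorem 3 remains undetermined, as does the one for $k=2$ in Theorem 2.

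## IV. Monochromatic Geodesics

Both lower bounds are obtained from the following property.

**Definition 2.** *A digraph is* $(k,D)$-forcing *if every coloring of its arcs with $k$ colors contains a monochromatic geodesic of length $D$. Geodesics are taken in the whole digraph.*

**Proposition 4.** *Let $G$ be a $(k,D)$-forcing digraph with vertex set $X$ and directed distance $d_G$. Put $\omega_X:=\log(1+\min(d_G,D))$. Then $\omega_X$ satisfies all the metric axioms except possibly symmetry, $\mathrm{ult}(X)\le1$, and*

$$\mathrm{dis}_k(X)\ge\log(1+D)-1.$$

A digraph of chromatic number greater than $D^k$ always contains a monochromatic path of length $D$ [11]. The usual way to make this path a geodesic is to require large girth, as is done for orientations in [12]. That takes $D^{O(kD)}$ vertices, which is the best earlier bound we know of. We remove $D$ from the exponent.

**Theorem 5.** *For all $k,D\ge2$ there is a $(k,D)$-forcing digraph with $(2D)^{351k}$ vertices. It is a Cayley digraph of an abelian group. Every $(k,D)$-forcing digraph has more than $(D/2)^{k-1}$ vertices.*

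### A. The construction

Put $q:=(2D)^k$. For $w\in\mathbb Z^3$, let $Q(w)$ be the outer product of $(1,w)\in\mathbb Z^4$ with itself. This is a symmetric $4\times4$ matrix, which we regard as an element of $\mathbb Z^{10}$. Define

$$g(w,t):=\big(w,\ t\,Q(w)\big)\in\mathbb Z^{13},\qquad w\in\{0,\dots,q^{11}\}^3,\quad t\in\{1,\dots,q^4\}.$$

The digraph $G_{k,D}$ has vertex set $\Gamma:=(\mathbb Z/q^{27}\mathbb Z)^{13}$ and all arcs of the form $v\to v+g(w,t)$. Thus $|\Gamma|=q^{351}$.

*Sketch of proof.* The matrix coordinates record second moments of the steps. They force a walk of length $D$ to be a geodesic whenever its vectors $w$ all lie near one plane $\langle a,w\rangle=1$. If no such walk is monochromatic, then for each color and each $a$ there is a bounded potential on $\Gamma$ that increases along the arcs of that color near that plane.

We average these potentials over the planes through a given vector $w$. The average is a Radon transform, and for most directions it barely depends on the length of $w$. Most arcs in a suitable direction are therefore governed by the same $k$ potentials. Two applications of the pigeonhole principle produce an arc along which none of them increases enough. □

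Using convexity in auxiliary coordinates to exclude shortcuts is an idea from [10], [13]. Longest-path potentials are the device behind the Gallai–Roy theorem and [11], and the smoothing estimate is classical [14]. What we add is the averaging over planes, which makes these tools work together.

## V. An Application to Orientations of Graphs

Banakh, Idzik, Pikhurko, Protasov and Pszczoła [12] study the least order $\mathsf{IR}(\vec I_\ell)$ of an undirected graph in which every orientation contains a directed path on $\ell$ vertices that is a geodesic of the undirected graph. They record the bounds $\ell^2/2\le\mathsf{IR}(\vec I_\ell)=o(\ell^{2\ell})$. They also ask for the growth rate of the corresponding number for all oriented trees on $\ell$ vertices, which is at least as large. Theorem 2 shows that both grow faster than any polynomial.

**Corollary 6.** *For $\ell\ge16$ we have $\mathsf{IR}(\vec I_\ell)\ge2^{\sqrt\ell/64}$.*

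This statement involves only one scale, and a bound of the same form can also be derived from the decompositions of Linial and Saks [15]. An orientation colors the two arcs of each edge with different colors. Hence the corollary also shows that undirected graphs cannot achieve the polynomial size in Theorem 5.

## VI. Appendix

The statements are proved in order of logical dependence.

### A. Chains and colorings

**Proposition 1.** *Let $\varepsilon\ge0$. Ultranetworks satisfying (1) exist if and only if $X\times X$ is a union of sets $E_1,\dots,E_k$ such that, for every $j$, all $E_j$-chains have loss at most $\varepsilon$. In that case one can take $u_j=u_{E_j}$.*

*Proof.* Suppose (1) holds, and let $E_j$ be the set of pairs on which $u_j\le\omega_X$. These sets cover $X\times X$. For an $E_j$-chain $c=(x_0,\dots,x_p)$,

$$\omega_X(x_0,x_p)-\varepsilon\le u_j(x_0,x_p)\le\max_i u_j(x_{i-1},x_i)\le\mathrm{cost}(c).$$

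Conversely, each $u_E$ satisfies $u_E(x,x'')\le\max(u_E(x,x'),u_E(x',x''))$. If both values on the right come from chains, we concatenate them. Otherwise the right side is $\max\omega_X$, which bounds all values of $u_E$. The hypothesis on losses gives $u_{E_j}\ge\omega_X-\varepsilon$ everywhere, and one-step chains give $u_{E_j}\le\omega_X$ on $E_j$. This proves (1). □

The next lemma is the halving argument of [16] and [1].

**Lemma 7.** *A chain with $p$ steps has loss at most $\lceil\log p\rceil\,\mathrm{ult}(X)$.*

*Proof.* A one-step chain has loss $0$. If $p\ge2$, split the chain at $y=x_{\lceil p/2\rceil}$. By induction, $\omega_X(x_0,y)$ and $\omega_X(y,x_p)$ are both at most $\mathrm{cost}(c)+(\lceil\log p\rceil-1)\,\mathrm{ult}(X)$. Now apply the definition of $\mathrm{ult}(X)$ to $x_0,y,x_p$. □

We also need a standard coloring of the complete digraph; compare [17].

**Lemma 8.** *For $r\ge2$, the arcs of the complete digraph on $N$ vertices can be colored with $r$ colors so that every monochromatic walk has length less than $2N^{1/(r-1)}$.*

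*Proof.* Let $\Lambda=\lceil2N^{1/(r-1)}\rceil$. The coordinate sum takes at most $r\Lambda$ values on $\{1,\dots,\Lambda\}^r$. Some value is therefore taken by at least $\Lambda^{r-1}/r\ge2^{r-1}N/r\ge N$ vectors. Assign distinct vectors with this sum to the vertices. Along each arc some coordinate strictly increases, and we color the arc by such a coordinate. A monochromatic walk then has length at most $\Lambda-1$. □

**Proposition 4.** *Let $G$ be a $(k,D)$-forcing digraph with vertex set $X$, and put $\omega_X:=\log(1+\min(d_G,D))$. Then $\omega_X$ satisfies all the metric axioms except possibly symmetry, $\mathrm{ult}(X)\le1$, and $\mathrm{dis}_k(X)\ge\log(1+D)-1$.*

*Proof.* The function $\min(d_G,D)$ satisfies the triangle inequality and vanishes exactly on the diagonal. For $y,z\ge0$, the number $1+y+z$ is at most $(1+y)(1+z)$ and at most $2\max(1+y,1+z)$. This gives the first two assertions.

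Let $E_1,\dots,E_k$ cover $X\times X$, and color each arc by the index of a set containing it. A monochromatic geodesic of length $D$ is an $E_j$-chain of cost $1$ and loss $\log(1+D)-1$. Proposition 1 completes the proof. □

### B. Symmetric networks

We use three published results.

**(F)** (Frink [18]; see also [19].) Let $\rho$ be symmetric, zero on the diagonal and positive elsewhere, with $\rho(x,x'')\le2\max(\rho(x,x'),\rho(x',x''))$ for all triples. Then there is a metric $d$ with $\rho/4\le d\le\rho$.

**(MN)** (Mendel and Naor [4, Theorem 1.1].) For $m>1$, every $N$-point metric space has a subset of size at least $N^{1-1/m}$ carrying an ultrametric $\nu$ with $d\le\nu\le128\,m\,d$.

**(B)** (Bollobás; see [12, Proposition 3.4].) For integers $\chi,g\ge4$, there is a graph with chromatic number at least $\chi$ and girth at least $g$ on at most $\lceil(6(\chi+1)\ln(\chi+1))^g\rceil$ vertices. For $\chi\ge5$ this number is at most $\chi^{3g}$.

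**Theorem 2.** *Let $k\ge2$ and $\lambda\ge2$. Then $\Delta_k^{\mathrm{sym}}(n)\ge\log(\lambda/\log\lambda)-5$, already for metric spaces. Moreover, $\Delta_k^{\mathrm{sym}}(n)$ is at most $2\log\log n+11$ for $k=2$, at most $\log\log n+10$ for $k=3$, and at most $\log(\lambda/\log\lambda)+13$ for $k\ge4$. For $k=2$ the two ultranetworks can be taken to be transposes.*

*Proof.* Note that $n\ge16$. Let $X$ be symmetric, with $|X|\le n$ and $\mathrm{ult}(X)\le1$. Apply (F) to the function $\rho$ equal to $2^{\omega_X}$ off the diagonal, obtaining a metric $d$. Every step of a chain $c=(x_0,\dots,x_p)$ has $d$-length at most $2^{\mathrm{cost}(c)}$. Moreover, for $A\ge1$,

$$d(x_0,x_p)\le A\,2^{\mathrm{cost}(c)}\quad\Longrightarrow\quad\mathrm{loss}(c)\le\log A+2. \tag{2}$$

If $x_0\ne x_p$, this follows from $\rho\le4d$. If $x_0=x_p$, symmetry gives $\omega_X(x_0,x_0)\le\omega_X(x_0,x_1)+1$, so the loss is at most $1$.

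Fix an integer $m\ge2$. As in [4], repeatedly remove a subset given by (MN) until no points remain. By concavity,

$$(N-N^{1-1/m})^{1/m}\le N^{1/m}-1/m.$$

We therefore obtain a partition into blocks $X_1,\dots,X_s$ with $s\le m\,n^{1/m}$. A chain $c$ inside one block satisfies

$$d(x_0,x_p)\le\nu(x_0,x_p)\le\max_i\nu(x_{i-1},x_i)\le128\,m\,2^{\mathrm{cost}(c)}. \tag{3}$$

*The case $k=2$.* Take $m=\lceil\log n\rceil\le\frac54\log n$, so that $s\le2m$. Let $E_1=\bigcup_{i\le i'}X_i\times X_{i'}$, and let $E_2$ be its transpose. Then $u_{E_2}$ is the transpose of $u_{E_1}$.

A chain in either set consists of at most $s$ pieces inside blocks, joined by at most $s-1$ steps. By (3) and the triangle inequality, (2) applies with $A=s(128m+1)\le258m^2$. Since $4A\le2^{11}(\log n)^2$, Proposition 1 gives the stated bound.

*The cases $k\ge3$.* Let $E_k=\bigcup_iX_i\times X_i$. By (2) and (3), its chains have loss at most $\log m+9$. Apply Lemma 8 with $r=k-1$ to the set of blocks. For $j<k$, let $E_j$ consist of the pairs whose blocks form an arc of color $j$. An $E_j$-chain has fewer than $2s^{1/(k-2)}$ steps.

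For $k=3$, take $m=\lceil\log n\rceil$. Then $2s\le4m$.

For $k\ge4$, take $m=\lceil8\lambda/\log\lambda\rceil$. Then $\sqrt\lambda\le m\le16\lambda/\log\lambda$, and

$$2s^{1/(k-2)}\le2\big(m\,2^{k\lambda/m}\big)^{1/(k-2)}\le2m^{1/2}\,2^{2\lambda/m}\le2m^{1/2}\lambda^{1/4}\le2m.$$

In both cases Lemma 7 bounds the loss of these chains by $\log m+3$. Hence $\mathrm{dis}_k(X)\le\log m+9$, which gives the two remaining upper bounds.

*The lower bound.* Let $D=\lfloor\lambda/(12\log\lambda)\rfloor$. If $D<2$, the claimed bound is negative. Otherwise (B) provides a graph $G$ with girth at least $2D$ and chromatic number greater than $D^k$ on at most

$$(D^k+1)^{6D}\le D^{12kD}\le2^{k\lambda}=n$$

vertices. We check that $G$ is $(k,D)$-forcing, using the argument of [11].

Order the vertices linearly. Given a $k$-coloring of the arcs, let $f_j(v)$ be the greatest length of an increasing path of color $j$ ending at $v$. The vector $(f_1(v),\dots,f_k(v))$ is a proper vertex coloring, so some $f_j(v)$ is at least $D$. A path of length $D$ in $G$ is a geodesic, since a shorter path with the same ends would create a cycle of length less than $2D$.

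Proposition 4 now gives a metric space with

$$\mathrm{dis}_k\ge\log(1+D)-1\ge\log(\lambda/\log\lambda)-5.\qquad\square$$

**Corollary 6.** *For $\ell\ge16$ we have $\mathsf{IR}(\vec I_\ell)\ge2^{\sqrt\ell/64}$.*

*Proof.* Let $G$ have the defining property, and let $N\ge\ell$ be its order. The symmetric network $\omega=\log(1+\min(d_G,N))$ has ultranetwork constant at most $1$. The case $k=2$ above gives an ultranetwork $u$ with

$$\omega(x,x')-2\log\log N-11\le\min\big(u(x,x'),u(x',x)\big)\le\omega(x,x').$$

Each edge can thus be oriented as $x\to x'$ with $u(x,x')\le1$. The ends of any directed path then also satisfy $u\le1$, and hence $1+d_G\le2^{12}(\log N)^2$. Applying this to a directed geodesic on $\ell$ vertices gives $\ell\le2^{12}(\log N)^2$. □

### C. General networks

We use the notation of §IV-A. Note that $q\ge16$ and $2kD^2\le q$. Every coordinate of a generator $g(w,t)$ lies in $[0,q^{26}]$. Consequently, two sums of at most $D$ generators that agree in $\Gamma$ also agree in $\mathbb Z^{13}$. The top left entry of $t\,Q(w)$ is $t\ge1$, so there are no loops, and each arc determines its pair $(w,t)$.

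For $a\in\mathbb R^3$, call an arc *$a$-admissible* if its vector $w$ satisfies

$$|\langle a,w\rangle-1|\le q^{-3}.$$

**Lemma 9.** *For every $a\in\mathbb R^3$, a walk of length $D$ whose arcs are all $a$-admissible is a geodesic of $G_{k,D}$.*

*Proof.* Let the walk use the pairs $(w_i,t_i)$, $1\le i\le D$. Suppose that a walk with the same ends uses the pairs $(w'_i,t'_i)$, $1\le i\le L$, where $0\le L<D$. Then, over the integers,

$$\sum_iw_i=\sum_iw'_i,\qquad\sum_it_iQ(w_i)=\sum_it'_iQ(w'_i).$$

Put $e_i=\langle a,w_i\rangle-1$ and $e'_i=\langle a,w'_i\rangle-1$. The quadratic form with matrix $Q(w)$ takes the value $(\langle a,w\rangle-1)^2$ at the vector $(-1,a)$. The second identity therefore gives

$$\sum_i(e'_i)^2\le\sum_it'_i(e'_i)^2=\sum_it_ie_i^2\le D\,q^4q^{-6}=D/q^2.$$

By the Cauchy–Schwarz inequality, $\sum_i|e'_i|\le D/q$. Pairing the first identity with $a$ gives $D+\sum_ie_i=L+\sum_ie'_i$. Thus $D-L\le D/q+D/q^3<1$, a contradiction. □

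For a bounded Borel function $f:\mathbb R^2\to\mathbb R$ of compact support, define its Radon transform by

$$Rf(\alpha,\beta):=\int_{\mathbb R}f(\sigma,\beta-\sigma\alpha)\,d\sigma.$$

**Lemma 10.** *For every $\eta>0$,*

$$\iint_{\mathbb R^2}\big|Rf(\alpha,\beta-\eta)-Rf(\alpha,\beta)\big|^2\,d\alpha\,d\beta\le4\pi\eta\,\|f\|_{L^2}^2.$$

*Proof.* For fixed $\alpha$, the Fourier transform of $Rf(\alpha,\cdot)$ at $\xi$ is

$$\iint f(\sigma,b)\,e^{-2\pi i\xi(b+\sigma\alpha)}\,d\sigma\,db=\hat f(\xi\alpha,\xi).$$

Apply Plancherel's theorem in $\beta$, exchange the order of integration, and substitute $\zeta=\xi\alpha$ for $\xi\ne0$. The left side of the claimed inequality becomes

$$\iint\frac{|e^{-2\pi i\xi\eta}-1|^2}{|\xi|}\,|\hat f(\zeta,\xi)|^2\,d\zeta\,d\xi.$$

Since $|e^{i\phi}-1|\le\min(2,|\phi|)$, the fraction is at most $4\pi\eta$. Plancherel's theorem in $\mathbb R^2$ finishes the proof. □

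**Theorem 5.** *For all $k,D\ge2$ there is a $(k,D)$-forcing Cayley digraph of an abelian group with $(2D)^{351k}$ vertices. Every $(k,D)$-forcing digraph has more than $(D/2)^{k-1}$ vertices.*

*Proof.* By Lemma 8, a $(k,D)$-forcing digraph on $N$ vertices satisfies $D<2N^{1/(k-1)}$. This is the second assertion. For the first, suppose that the arcs of $G_{k,D}$ have a $k$-coloring with no monochromatic geodesic of length $D$.

*Step 1: potentials.* For $(\sigma,b)$ in the rectangle $\Omega=[0,1]\times[-2,1]$, put

$$a(\sigma,b):=q^{-4}(-b,-\sigma,1).$$

For a color $j$ and a vertex $v$, let $f_{j,v}(\sigma,b)$ be the greatest length of a walk ending at $v$ whose arcs all have color $j$ and are $a(\sigma,b)$-admissible. By Lemma 9 and our assumption, this is an integer between $0$ and $D-1$. Set $f_{j,v}=0$ outside $\Omega$.

On $\Omega$, the value of $f_{j,v}$ depends only on which arcs are admissible. These are finitely many closed conditions on $(\sigma,b)$, so $f_{j,v}$ is Borel. Write $F_{j,v}:=Rf_{j,v}$. We have

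$$\|f_{j,v}\|_{L^2}^2\le3D^2,\qquad0\le F_{j,v}\le D-1.$$

*Step 2: the averaged potentials increase along arcs.* For $(\alpha,\beta)\in[0,1]^2$ and $h\in\{1,\dots,q\}$, put

$$\theta=\theta(\alpha,\beta):=\big(q^{10},\lfloor q^{10}\alpha\rfloor,\lfloor q^{10}\beta\rfloor\big),\qquad\eta_h:=\frac1{h\,q^6}.$$

Then $h\theta\in\{0,\dots,q^{11}\}^3$. Let $\sigma\in[0,1]$ and $b=\beta-\eta_h-\sigma\alpha$, so that $(\sigma,b)\in\Omega$. Writing $\{\cdot\}$ for the fractional part, we compute

$$\langle a(\sigma,b),\theta\rangle=q^6(\beta-\sigma\alpha-b)+q^{-4}\big(\sigma\{q^{10}\alpha\}-\{q^{10}\beta\}\big).$$

The first term equals $1/h$, and the second has absolute value at most $q^{-4}$. Hence $|\langle a(\sigma,b),h\theta\rangle-1|\le q^{-3}$, and every arc $v\to v'=v+g(h\theta,t)$ is $a(\sigma,b)$-admissible.

If this arc has color $j$, appending it to a walk shows that $f_{j,v'}(\sigma,b)\ge f_{j,v}(\sigma,b)+1$. Integrating over $\sigma\in[0,1]$ gives

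$$F_{j,v'}(\alpha,\beta-\eta_h)\ge F_{j,v}(\alpha,\beta-\eta_h)+1. \tag{4}$$

*Step 3: choosing a direction.* Call a vertex $v$ *good* for $(\alpha,\beta)$ if

$$\big|F_{j,v}(\alpha,\beta-\eta_h)-F_{j,v}(\alpha,\beta)\big|\le\tfrac14\qquad\text{for all }1\le j\le k,\ 1\le h\le q. \tag{5}$$

Fix $v$. By Lemma 10, Markov's inequality and a union bound over $j$ and $h$, the set of $(\alpha,\beta)\in[0,1]^2$ for which $v$ is not good has measure at most

$$kq\cdot16\cdot4\pi q^{-6}\cdot3D^2\le96\pi\,q^{-4}\le\frac1{2(q+1)}.$$

Here we used $2kD^2\le q$ and $q\ge16$. Averaging over $v$, we find a point $(\alpha,\beta)$ for which at most $|\Gamma|/(2(q+1))$ vertices are not good. Fix this point and its vector $\theta$.

Give each vertex the *label*

$$\psi(v):=\big(\lfloor2F_{j,v}(\alpha,\beta)\rfloor\big)_{1\le j\le k}.$$

There are at most $(2D)^k=q$ labels. If an arc $v\to v'=v+g(h\theta,t)$ has color $j$ and both its ends are good, then (4) and (5) give $F_{j,v'}(\alpha,\beta)\ge F_{j,v}(\alpha,\beta)+\frac12$. We conclude:

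$(\ast)$ *For $1\le h\le q$ and $1\le t\le q^4$, if $v$ and $v+g(h\theta,t)$ are both good, then their labels differ.*

*Step 4: an arc with equal labels.* Let $\tau=(\theta,0)\in\Gamma$. By a union bound, for at least half of all $v\in\Gamma$ the vertices $v,v+\tau,\dots,v+q\tau$ are all good. For each such $v$, choose $0\le i<i'\le q$ such that $v+i\tau$ and $v+i'\tau$ have a common label $\gamma$.

There are at most $\binom{q+1}2q\le q^3$ triples $(i,i',\gamma)$, so one of them is chosen by at least $|\Gamma|/(2q^3)$ vertices. Fix that triple and put $h=i'-i$. The set

$$Z:=\{z\in\Gamma:\ z\text{ and }z+h\tau\text{ are both good and have label }\gamma\}$$

contains $v+i\tau$ for each of those vertices $v$. Thus $|Z|\ge|\Gamma|/(2q^3)$.

Now let $\kappa=(0,Q(h\theta))\in\Gamma$. Since $(q^4+1)|Z|>|\Gamma|$, two of the translates $Z,Z+\kappa,\dots,Z+q^4\kappa$ intersect. So there are $z\in Z$ and $1\le t\le q^4$ with $z+t\kappa\in Z$. By the definition of $Z$, the vertices

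$$z\qquad\text{and}\qquad(z+t\kappa)+h\tau=z+g(h\theta,t)$$

are both good and have label $\gamma$. This contradicts $(\ast)$. Hence $G_{k,D}$ is $(k,D)$-forcing. □

**Theorem 3.** *For all $k,n\ge2$,*

$$\frac{\log n}{351\,k}-2\le\Delta_k(n)\le\frac{\log n}{k-1}+2.$$

*The lower bound holds for networks satisfying all the metric axioms except symmetry.*

*Proof.* Let $|X|\le n$ and $\mathrm{ult}(X)\le1$. Color the ordered pairs of distinct nodes by Lemma 8 with $r=k$. Let $E_j$ be the $j$th color class together with the diagonal. A chain with only diagonal steps has loss $0$. From any other $E_j$-chain we may delete the diagonal steps without decreasing its loss, and fewer than $2n^{1/(k-1)}$ steps remain. Lemma 7 and Proposition 1 give the upper bound.

For the lower bound, let $D=\lfloor2^{\lambda/351-1}\rfloor$. If $D<2$, the claimed bound is negative. Otherwise $G_{k,D}$ has $(2D)^{351k}\le2^{k\lambda}=n$ vertices. By Theorem 5 and Proposition 4, it yields a network of the required kind with $\mathrm{ult}\le1$ and

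$$\mathrm{dis}_k\ge\log(1+D)-1\ge\frac{\lambda}{351}-2.\qquad\square$$
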